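# Sequential designs in the nonparametric random coefficients binary choice model: minimax rates and the number of waves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the estimation of the density of the random coefficients in the binary choice model can be improved when the regressors are chosen, in successive waves, on the basis of earlier answers. The density belongs to a sufficiently large ball of $B^s_{r,q}(\mathbb S^{d-1})$ and is supported in an unknown cap of fixed radius less than $\pi/2$. The loss is the $\mathrm L^p$-norm, with $1\le r\le p$, $r<\infty$ and $s>(d-1)(1/r-1/p)$. We obtain the minimax rate over all sequential designs, up to logarithmic factors. It improves on the dense and sparse rates of Gautier and Le Pennec by a power of $n$ if and only if the parameters are in the sparse zone and $s<(d-1)/r$. Two new zones then appear. Unless $d-2<sr<d-1$, we also obtain the exact exponent for every number of waves. In an explicit range of parameters each additional wave improves the exponent, and the sequential rate requires a number of waves of order $\log\log n$. The upper bounds are attained by a needlet thresholding procedure which only needs a lower bound on $s$. The polynomial gain disappears if the support restriction is weakened to $f(b)f(-b)=0$.

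**Key Words:** Discrete choice models, random coefficients, inverse problems, sequential design, minimax lower bounds, needlets.

**AMS Subject Classifications.** Primary 62L05; secondary 62C20, 62G07, 62P20.

## 1 Introduction

In a choice experiment, each respondent is shown two alternatives and reports the one she prefers. The attributes of the alternatives, such as prices or travel times, are set by the experimenter. Surveys are often run in waves, and the attributes used in one wave can depend on the answers to the previous ones (see, *e.g.*, [15] for parametric models). We ask what this freedom is worth when the distribution of tastes is nonparametric.

Agent $i$ has an unobserved vector of coefficients $\beta_i$ on the unit sphere $\mathbb S^{d-1}$, $d\ge2$. She faces one vector of regressors $X_i\in H^+=\{x\in\mathbb S^{d-1}:x_1\ge0\}$ and answers
$$Y_i=\operatorname{sign}\langle X_i,\beta_i\rangle,\qquad i=1,\dots,n.$$
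The $\beta_i$ are i.i.d. with density $f$ with respect to the spherical measure $\sigma$. The mean answer to $x$ is
$$R_f(x)=\int\operatorname{sign}\langle x,b\rangle f(b)\,d\sigma(b),$$
so that estimating $f$ amounts to inverting the hemispherical transform. Only the odd part of $f$ enters $R_f$, and $f$ is identified when its support lies in a hemisphere, see [9, 13].

Gautier and Le Pennec [10, 11] consider i.i.d. regressors with a known density bounded from above and below. For Besov balls of $B^s_{r,q}$ with $s>(d-1)/r$ and $\mathrm L^p$ losses, they obtain, up to logarithms, the rate $n^{-(\theta_{\rm dense}\wedge\theta_{\rm sparse})}$, where
$$\theta_{\rm dense}=\frac{s}{2s+2d-1},\qquad \theta_{\rm sparse}=\frac{s-(d-1)(1/r-1/p)}{2s+2d-1-2(d-1)/r}.\tag{1}$$
Their lower bounds weaken as the sup-norm of the design density grows. They leave open whether a design which concentrates in the right places could do better.

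Related results point in both directions. In regression, sequential designs improve neither the $\mathrm L^2$ rate over Hölder balls [6] nor, beyond logarithms, the sup-norm rate over Besov balls [5]; see also [3] for sparse vectors. Polynomial gains are obtained in [5] after adding the assumption that fine details are signalled at coarse scales. For a density on an interval observed through arbitrary one-bit messages, interaction gains at most logarithms when $s>1/r$ [1]. On the other hand, it helps to estimate a mean from interval questions [16], and sequential threshold questions are used in [18] to estimate a distribution function.

This paper determines the minimax rate over all designs, up to logarithms, for densities supported in a cap smaller than a hemisphere. When $s\ge(d-1)/r$, no sequential design improves the exponents (1). When $s<(d-1)/r$, they remain the optimal exponents for designs fixed in advance, but two waves already beat them throughout the sparse zone. The condition $s>(d-1)/r$ of [10] thus marks a change in the statistical problem.

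The reason is geometric. Moving some mass inside a cap of radius $h$ only changes the answers to those $x$ whose hyperplane $x^\perp$ meets the cap, a fraction of order $h$ of a uniform design. Because $f$ is nonnegative, mass can only be moved where there is mass, and this is visible at coarser resolutions. Later waves can therefore be aimed at the heavy caps. The cost of doing so is the measure of the set of hyperplanes which meet one of them, and the new exponents come from a sharp bound on this measure.

Several ideas are borrowed. Bounding the mass of small cells by that of larger ones is standard in the search for heavy hitters [7], and sequential screening is used in [12]. Schemes with an iterated logarithmic number of rounds appear in [14, 19]. Our lower bounds combine the methods of Le Cam and Assouad [20] with a sparse prior, as in [3], and with an induction on the rounds in the spirit of [2]. The final thresholding step follows [10].

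## 2 Preliminaries

We write $m=d-1$ and $L=\log n$. Throughout,
$$1\le r\le p\le\infty,\qquad r<\infty,\qquad 1\le q\le\infty,\qquad s'\triangleq s-m(1/r-1/p)>0,$$
and we set $\alpha=s+m(1-1/r)$, so that $s'=\alpha-m(1-1/p)$. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the number of waves, and $x\simeq y$ means $cy\le x\le Cy$. Distances on the sphere are geodesic, and $B(\xi,h)$ is the closed cap of center $\xi$ and radius $h$.

### 2.1 Needlets and Besov spaces

Let $E_N(f)_r$ be the error of best $\mathrm L^r$ approximation by spherical polynomials of degree at most $N$. We use the rotation invariant norm of $B^s_{r,q}$,
$$\|f\|_B=\|f\|_r+\big\|(2^{js}E_{2^j}(f)_r)_{j\ge0}\big\|_{\ell^q}.$$
The following facts can be found in [4, 8, 17]. The Jackson inequality gives $E_N(g)_r\le C_lN^{-2l}\|\Delta^lg\|_r$ for smooth $g$. The delayed means $\Pi_j$ are convolutions which map into polynomials of degree at most $2^{j+1}$ and reproduce those of degree at most $2^j$. They satisfy $\|f-\Pi_jf\|_r\le CE_{2^j}(f)_r$, and their kernels are bounded in absolute value by $C\Lambda_j$, where
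$$\Lambda_j(\xi,b)=2^{jm}\big(1+2^j\operatorname{dist}(\xi,b)\big)^{-d}.$$

The needlets $\psi_{j,\xi}$, $j\ge0$, $\xi\in\Xi_j$, form a tight frame. They have degree at most $2^j$, and $|\Xi_j|\le C2^{jm}$, $\|\psi_{j,\xi}\|_1\le C2^{-jm/2}$. We denote by $f^-$ the odd part of $f$ and normalize its coefficients as $\beta_{j,\xi}=2^{-jm/2}\langle f^-,\psi_{j,\xi}\rangle$. Then, for every vector $(\gamma_\xi)$,
$$\|(\beta_{j,\xi})_\xi\|_{\ell^r}\le C2^{-j\alpha}\|f\|_B,\qquad \Big\|\sum_{\xi\in\Xi_j}2^{jm/2}\gamma_\xi\psi_{j,\xi}\Big\|_p\le C2^{jm(1-1/p)}\|\gamma\|_{\ell^p}.\tag{2}$$

### 2.2 Identification

Fix $\eta\in(0,1)$ and $M>0$. Among the densities with $\|f\|_B\le M$, we define two classes:

- $\mathcal F^{\rm cap}$ consists of those supported in $\{b:\langle v,b\rangle\ge\eta\}$ for some unknown $v\in\mathbb S^{d-1}$;
- $\mathcal F^{\rm ant}$ consists of those with $f(b)f(-b)=0$ almost everywhere.

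A closed subset of an open hemisphere lies in such a cap for some $\eta>0$, so the first condition is a uniform version of Assumption 6 in [10]. The second is the weaker condition used in [11]. We have $\mathcal F^{\rm cap}\subset\mathcal F^{\rm ant}$, and $f=2(f^-)_+$ in both classes.

### 2.3 Designs

Let $U$ be an auxiliary random element, independent of the $\beta_i$, whose law does not depend on $f$. A design *with $k$ waves* is given by integers $0=n_0\le\dots\le n_k=n$ and by regressors such that $X_i$ is a measurable function of $(U,Y_1,\dots,Y_{n_{l-1}})$ when $n_{l-1}<i\le n_l$. The case $k=1$ contains all fixed and all i.i.d. designs. We write $k=\infty$ for fully sequential designs, where $X_i$ may depend on all the previous answers. The minimax risk is
$$\mathcal R_{n,k}(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\mathbb E\|\widehat f-f\|_p,$$
where the infimum is over designs with $k$ waves and estimators. The answer to $-x$ is almost surely the opposite of the answer to $x$, so we may let the regressors range over the whole sphere.

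### 2.4 The exponents

Set
$$\kappa=1\wedge(m-sr)_+,\qquad \alpha_*=\alpha+\kappa/r.$$
Note that $\alpha_*\ge m$ if $\kappa<1$, and $\alpha_*\le m$ if $\kappa>0$. When $\kappa>0$, let
$$\tau=r\alpha_*/\kappa>1,\qquad S_k=1+\tau+\dots+\tau^{k-1},\qquad S_\infty=\infty.$$
When $\kappa=0$, let $S_k=1$ for all $k$. Define
$$\lambda_k=\frac{\alpha_*}{\alpha(2\alpha_*+1)+(\alpha_*-\alpha)/S_k},\qquad \theta_{\rm cluster}=\frac{s'+\kappa(1/r-1/p)}{2\alpha_*+1},$$
and
$$\theta_k=\min\{\theta_{\rm dense},\ \theta_{\rm cluster},\ s'\lambda_k\}.\tag{3}$$

**Lemma 1** *We have $\theta_1=\theta_{\rm dense}\wedge\theta_{\rm sparse}$. For $2\le k\le\infty$, $\theta_k\ge\theta_1$, with strict inequality if and only if*
$$s<\frac{d-1}{r}\quad\text{and}\quad s<\Big(d-\frac12\Big)\Big(\frac pr-1\Big).\tag{4}$$
*If $\kappa>0$, then $\lambda_k$ is strictly increasing and $\lambda_\infty-\lambda_k\simeq1/S_k$.*

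**Proof.** The last assertion follows from the definition, as does $\lambda_1=1/(2\alpha+1)$. Thus $s'\lambda_1=\theta_{\rm sparse}$. The map $t\mapsto(s'+t(1/r-1/p))/(2\alpha+1+2t/r)$ is constant or strictly monotone on $[0,m]$. Its values at $0$, $\kappa$ and $m$ are $\theta_{\rm sparse}$, $\theta_{\rm cluster}$ and $\theta_{\rm dense}$. This gives $\theta_1$, and shows that $\theta_k>\theta_1$ exactly when $\kappa>0$ and $\theta_{\rm sparse}<\theta_{\rm dense}$. These two conditions are (4). □

## 3 Lower bounds

**Theorem 2** *There exists $M_0=M_0(d,s,r,q,\eta)$ such that the following holds for $M\ge M_0$ and $n$ large enough.*

(i) *For fully sequential designs,*
$$\mathcal R_{n,\infty}(\mathcal F^{\rm cap})\ge c\,(\log n)^{-1}n^{-\theta_\infty}.$$
*The logarithm can be omitted when $sr>d-2$.*

(ii) *If $k=1$, or if $sr\notin(d-2,d-1)$, then, uniformly in $k$,*
$$\mathcal R_{n,k}(\mathcal F^{\rm cap})\ge(\log n)^{-C}n^{-\theta_k}.$$

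(iii) *Under the weaker identification condition,*
$$\mathcal R_{n,\infty}(\mathcal F^{\rm ant})\ge c\,n^{-\theta_1}.$$

The proof is in Section 5. When $s<(d-1)/r$, comparing the three terms of (3) for $k=\infty$ gives the following zones.

| Zone | Condition | $\theta_\infty$ | Least favorable perturbation |
|---|---|---|---|
| dense | $s\ge(m+\frac12)(\frac pr-1)$ | $\theta_{\rm dense}$ | about $h^{-m}$ caps of radius $h$ |
| cluster | $m(\frac pr-1)<s<(m+\frac12)(\frac pr-1)$ | $\theta_{\rm cluster}$ | about $h^{-\kappa}$ caps of radius $h$ |
| peak | $s\le m(\frac pr-1)$ | $\dfrac{s'\alpha_*}{\alpha(2\alpha_*+1)}$ | one cap among many, whose mass is concentrated into a much narrower peak |

## 4 A needlet thresholded estimator with a sequential design

### 4.1 Local masses

Needlet coefficients at one level do not control those at finer levels. We therefore first estimate local masses. Let $\ell=2d+1$ and, for $0<h\le1/2$,
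$$\rho_h(t)=\frac{ht}{\sqrt{h^2t^2+1-t^2}},\qquad \Phi_hf(\xi)=\int\rho_h(\langle\xi,b\rangle)^\ell f(b)\,d\sigma(b).$$
The kernel is odd, so $\Phi_hf=\Phi_hf^-$. For $0\le\vartheta<\pi/2$,
$$\rho_h(\cos\vartheta)=(1+h^{-2}\tan^2\vartheta)^{-1/2}\le(1+\vartheta^2/h^2)^{-1/2}.\tag{5}$$
Thus $\Phi_hf(\xi)$ is roughly the mass of $B(\xi,h)$ minus that of $B(-\xi,h)$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, $\varphi$ the standard normal density and $\mathrm{He}_\ell$ the associated Hermite polynomial. Since $\ell$ is odd, $\omega_\ell=\int\operatorname{sign}(t)\mathrm{He}_\ell(t)\varphi(t)dt=2\varphi(0)\mathrm{He}_{\ell-1}(0)$ is nonzero. Set
$$W_h(t)=\frac{\mathrm{He}_\ell(t/h)\,\varphi(t/h)}{\omega_\ell\,h\,\varphi(t)}.$$

**Lemma 3** (i) *We have $\Phi_hf(\xi)=\mathbb E[R_f(Z/|Z|)W_h(\langle Z,\xi\rangle)]$, with*
$$|W_h(t)|\le Ch^{-1}e^{-t^2/(4h^2)},\qquad\mathbb E|W_h(\langle Z,\xi\rangle)|\le C.$$

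(ii) *If $f\in\mathcal F^{\rm cap}$ and $h'\le h$, then $|\Phi_{h'}f|\le|\Phi_hf|+(h/\eta)^\ell$ everywhere.*

(iii) *There exists $c_0=c_0(d)\le1/2$ such that, for $h_j=c_02^{-j}$, the operator $\Phi_{h_j}$ is invertible on odd polynomials $P$ of degree at most $2^{j+1}$, and $\|\Phi_{h_j}^{-1}P\|_\infty\le C2^{jm}\|P\|_\infty$.*

Part (ii) is the only place where the upper bound uses the restriction to $\mathcal F^{\rm cap}$. We write $u_j=\Phi_{h_j}f$.

### 4.2 A data driven design

Fix $s_0\in(0,1]$ and let $J=\lceil s_0^{-1}\log_2n\rceil$. Let $\Gamma$ be an $8^{-J}$-net of the sphere with at most $C8^{Jm}$ points, and let $\mathcal M$ be the set of powers of $2$ in $[n^{-m/(2m+1)},1]$. If $k>L$, we replace $k$ by $\lfloor L\rfloor$. We set
$$N=\Big\lfloor\frac{n}{k|\mathcal M|}\Big\rfloor,\qquad\delta=\frac{C_0L^3}{n},$$
where $C_0=C_0(d,s_0)\ge1$ is fixed in Lemma 9.

A *batch with envelope* $w:\mathbb R^d\to(0,1]$ uses $N$ new agents. Let $V=\mathbb E\,w(Z)$. We draw $Z_1,\dots,Z_N$ independently with density $w/V$ with respect to the law of $Z$, and present the regressors $Z_i/|Z_i|$. The batch estimate $\widehat u_j(\xi)$ is the projection onto $[-1,1]$ of
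$$\frac VN\sum_{i=1}^N\frac{Y_i\,W_{h_j}(\langle Z_i,\xi\rangle)}{w(Z_i)}.\tag{6}$$

The first wave is one batch with $w_1=1$, so its regressors are uniform. For each $\mu\in\mathcal M$ we start from this batch, with $A_1=\Gamma$ and $V_1=1$. After wave $i$, using the estimates from the $i$-th batch attached to $\mu$, we define
$$j_i=\max\{j\le J:2^jV_i\delta\le\mu^2\},\qquad A_{i+1}=\{\xi\in A_i:|\widehat u_{j_i}(\xi)|>2\mu\},$$
$$w_{i+1}(z)=\max_{\xi\in A_{i+1}}\exp\Big(-\frac{\langle z,\xi\rangle^2}{4h_{j_i}^2}\Big),\qquad V_{i+1}=\mathbb E\,w_{i+1}(Z).$$
Wave $i+1$ contains, for each $\mu$, one batch with envelope $w_{i+1}$. If $A_{i+1}$ is empty, we run no further batch for this $\mu$, take the later sets empty and put $j_{i+1}=\dots=j_k=J$. Unused agents are ignored. For $n$ large $j_1$ is well defined and, by induction, $V_i$ is nonincreasing and $j_i$ is nondecreasing.

For $j\le j_k=j_k(\mu)$, let $i$ be the first index with $j\le j_i$. We define $\widehat u_j^{\,\mu}$ as the estimate from the $i$-th batch on $A_i$, and as zero on $\Gamma\setminus A_i$.

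### 4.3 Thresholding

The accuracy reached at level $j$ is the observable quantity
$$\epsilon_j=1\wedge(2^j\delta)^{1/2}\wedge\min\{\mu\in\mathcal M:j_k(\mu)\ge j\},$$
with $\min\emptyset=\infty$. Let $\widetilde u_j$ be the first wave estimate if one of the first two terms attains the minimum, and $\widehat u_j^{\,\epsilon_j}$ otherwise. We extend it from $\Gamma$ to the sphere by nearest neighbors and set
$$\widehat\beta_{j,\xi}=2^{-jm/2}\big\langle\Phi_{h_j}^{-1}\Pi_j\widetilde u_j^{\,-},\psi_{j,\xi}\big\rangle.$$
Convolutions commute, so replacing $\widetilde u_j$ by $u_j$ in this formula gives $\beta_{j,\xi}$. By Lemma 3 (iii), there exists $C_1=C_1(d)$ such that
$$|\widehat\beta_{j,\xi}-\beta_{j,\xi}|\le C_1\|\widetilde u_j-u_j\|_\infty,\qquad|\widehat\beta_{j,\xi}|\le C_1.\tag{7}$$
The estimator is
$$\widehat f=2\Big(\sum_{j=0}^J\sum_{\xi\in\Xi_j}2^{jm/2}\,\widehat\beta_{j,\xi}\mathbf 1_{|\widehat\beta_{j,\xi}|>10C_1\epsilon_j}\,\psi_{j,\xi}\Big)_+.$$

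### 4.4 Adaptive estimation over Besov balls

The design and the estimator depend only on $n$, $k$, $d$ and $s_0$.

**Theorem 4** *If $s\ge s_0$, then, for $n$ large enough and all $1\le k\le\infty$,*
$$\sup_{f\in\mathcal F^{\rm cap}}\mathbb E\|\widehat f-f\|_p\le C(\log n)^4n^{-\theta_k}.$$
*For $k=1$ the same bound holds over $\mathcal F^{\rm ant}$.*

**Corollary 5** *Let $M\ge M_0$, and write $\approx$ for equality up to powers of $\log n$.*

(i) *$\mathcal R_{n,1}(\mathcal F^{\rm cap})\approx n^{-\theta_1}$ and $\mathcal R_{n,\infty}(\mathcal F^{\rm cap})\approx n^{-\theta_\infty}$. Sequential designs gain a power of $n$ if and only if (4) holds, and two waves then already do so.*

(ii) *If $sr\notin(d-2,d-1)$, then $\mathcal R_{n,k}(\mathcal F^{\rm cap})\approx n^{-\theta_k}$ for every $k$.*

(iii) *If $sr\le d-2$ and $s\le(d-1)(p/r-1)$, then $\theta_k$ is strictly increasing in $k$. Moreover, $(1+o(1))\log\log n/\log\tau$ waves are necessary and sufficient for $\mathcal R_{n,k}(\mathcal F^{\rm cap})\approx n^{-\theta_\infty}$.*

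(iv) *$\mathcal R_{n,k}(\mathcal F^{\rm ant})\approx n^{-\theta_1}$ for all $1\le k\le\infty$.*

**Proof.** Combine Lemma 1 with Theorems 2 and 4. In (iii) we have $\theta_k=s'\lambda_k$, so $\theta_\infty-\theta_k\simeq\tau^{-k}$. Hence $n^{\theta_\infty-\theta_k}$ is bounded by a power of $L$ if and only if $\tau^k\ge cL/\log L$ for some $c>0$. □

For example, when $d=3$, $s=1/2$, $r=1$ and $p=5/4$,
$$\theta_1=\frac1{20},\qquad\theta_2=\frac1{16},\qquad\theta_3=\frac{19}{280},\qquad\theta_\infty=\frac3{40}.$$
When $d=2$, $s=3/5$, $r=1$ and $p=2$, we get $\theta_1=1/22$ and $\theta_\infty=1/18$.

For $d-2<sr<d-1$ and $2\le k<\infty$, we do not claim that $\theta_k$ is optimal. We have not optimized the logarithms, and we do not determine the sequential rate for supports which may touch the boundary of a closed hemisphere.

## 5 Proof of Theorem 2

### 5.1 Bumps, packings and information

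We say that $x$ *cuts* a cap if $x^\perp$ meets it. If $g$ has integral zero and is supported in a cap $B$, then $R_g(x)=0$ unless $x$ cuts $B$.

Fix a smooth $\chi\ge0$ with $\chi(0)>0$ which vanishes on $[1/4,\infty)$. For $B=B(\xi,h)$, let $a_B$ be the density proportional to $\chi(|b-\xi|^2/h^2)$. It is supported in $B$, and $|\Delta^la_B|\le C_lh^{-m-2l}$ for $l\ge0$. If $g$ is a sum of $K$ such bumps on disjoint caps of radius $h$, the Jackson inequality gives $E_{2^j}(g)_r\le CK^{1/r}h^{-m(1-1/r)}(1\wedge(2^jh)^{-2l})$. Taking $2l>s$ yields
$$\|g\|_B\le CK^{1/r}h^{-\alpha}.\tag{8}$$
There also exists $c_1\in(0,1)$ such that, if $B'\subset B$ have radii $h'\le c_1h$, then $\int_{B'}(a_{B'}-a_B)\,d\sigma\ge1/2$. By the Hölder inequality,
$$\|a_{B'}-a_B\|_p\ge c\,(h')^{-m(1-1/p)}.\tag{9}$$

Fix a cap $B_0=B(v_0,\varepsilon_0)$ with $2\varepsilon_0=\arccos\eta$. Let $\phi_0$ be a smooth density which is positive exactly where $\varepsilon_0<\operatorname{dist}(b,v_0)<2\varepsilon_0$. Let $\phi\ge\phi_0/2$ be a smooth density supported in $B(v_0,2\varepsilon_0)$ and positive on $B_0$. We take $M_0=1+\max(\|\phi\|_B,\|\phi_0\|_B)$. If $x$ cuts $B_0$, both sides of $x^\perp$ have positive $\phi_0$-mass. By compactness, every density $f\ge\phi_0/4$ satisfies
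$$|R_f(x)|\le1-c\quad\text{for all }x\text{ which cut }B_0.\tag{10}$$

**Lemma 6** (i) *For $h$ small, $B_0$ contains $K\simeq h^{-m}$ disjoint caps of radius $h$ such that no $x$ cuts more than $ChK$ of them.*

(ii) *If $m\ge2$, $n$ is large, $n^{-1}\le h\le n^{-1/(2\alpha_*+1)}$ and $K\le2L/h$, then $B_0$ contains $K$ disjoint caps of radius $h$ such that no $x$ cuts more than $L^2$ of them.*

**Proof.** Take a maximal packing. By comparing volumes, for every $x$ the fraction of its centers $\xi$ with $|\langle x,\xi\rangle|\le2h$ is at most $Ch$. This proves (i).

For (ii), draw $K$ of these caps at random without replacement, which is possible as $m\ge2$. Let $D=\lceil L^2\rceil$. For fixed $x$, the probability that at least $D$ of the drawn centers satisfy $|\langle x,\xi\rangle|\le2h$ is at most $\binom KD(Ch)^D\le(CL/D)^D$, which is smaller than any power of $n$. We conclude by a union bound over an $h$-net of the sphere. □

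**Lemma 7** *Let $f,f'\ge\phi_0/4$ be densities and $B\subset B_0$ a cap. Assume that $|R_f-R_{f'}|\le2\mu$, and that $R_f(x)=R_{f'}(x)$ unless $x$ cuts $B$. For a sequential design and $t\le n$, let $P,P'$ be the corresponding laws of $(U,Y_1,\dots,Y_t)$, and let $N_B$ be the number of $i\le t$ such that $X_i$ cuts $B$. Then, for all $T>0$,*
$$\mathrm{TV}(P,P')\le P(N_B>T)+C\mu\sqrt T.\tag{11}$$
*In particular,*
$$\mathrm{TV}(P,P')\le\tfrac18+C\mu^2\,\mathbb E_PN_B.\tag{12}$$

**Proof.** Let $P''$ be the law obtained when the first $\lfloor T\rfloor$ regressors which cut $B$ are answered according to $f'$, and all the others according to $f$. By (10) and the chain rule, the Kullback-Leibler divergence between $P$ and $P''$ is at most $C\mu^2T$. The laws $P'$ and $P''$ coincide on subsets of $\{N_B\le T\}$. Hence $P(A)-P'(A)\le P(N_B>T)+\mathrm{TV}(P,P'')$ for every event $A$, and the Pinsker inequality gives (11). Taking $T=(8C\mu)^{-2}$ and using the Markov inequality gives (12). □

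**Lemma 8** *Let $B_1,\dots,B_K\subset B_0$ be disjoint caps of radius $h$, of which no $x$ cuts more than $D$. Let $B_l'$ be concentric with $B_l$, of radius $h'\le c_1h$, and let $g_l=\mu(a_{B'_l}-a_{B_l})$. Let $1\le K'\le K$. Assume that $f_0+\sum_{l\in I}g_l$ belongs to $\mathcal F^{\rm cap}$ and is at least $\phi_0/4$ whenever $|I|\le K'$. If $n\mu^2D/K$ is less than a sufficiently small constant, then*
$$\mathcal R_{n,\infty}(\mathcal F^{\rm cap})\ge c\,(K')^{1/p}\mu\,(h')^{-m(1-1/p)}.$$

**Proof.** Form $K'$ disjoint blocks of $\lfloor K/K'\rfloor$ caps. Together they contain at least $K/2$ caps. Independently in each block, add nothing to $f_0$ with probability $1/2$, and otherwise add one $g_l$ chosen uniformly in the block. Let $\mathbb E$ denote expectation under this prior.

Let $P_{t,0}$ and $P_{t,l}$ be the joint laws of the data and of the choices in the other blocks, given that block $t$ receives nothing or receives $g_l$. We apply (12) conditionally on the other blocks. As block $t$ receives nothing with probability $1/2$,
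$$\mathrm{TV}(P_{t,0},P_{t,l})\le\tfrac18+2C\mu^2\,\mathbb EN_{B_l}.$$
Since $\sum_lN_{B_l}\le nD$, the average of these distances over $t$ and over $l$ in block $t$ is at most $1/8+4Cn\mu^2D/K\le1/2$.

Let $\mathcal E_t$ be the event that the $\mathrm L^p$ error of the estimator on the caps of block $t$ is at least $\|g_1\|_p/2$. By the triangle inequality, its probabilities under the two hypotheses sum to at least $1-\mathrm{TV}(P_{t,0},P_{t,l})$. Thus $\mathbb E\sum_t\mathbf 1_{\mathcal E_t}\ge K'/4$. Finally,
$$\|\widehat f-f\|_p\ge\tfrac12\|g_1\|_p\,(K')^{1/p-1}\sum_t\mathbf 1_{\mathcal E_t},$$
and (9) concludes the proof. □

### 5.2 Fully sequential designs

We apply Lemma 8 three times, with a small constant $\varepsilon>0$.

*The dense zone.* Take the caps of Lemma 6 (i) and
$$h=n^{-1/(2s+2m+1)},\quad\mu=\varepsilon h^{s+m},\quad f_0=\phi,\quad K'=K,\quad h'=c_1h.$$
The hypotheses are nonnegative because $\mu a_{B_l}\le C\varepsilon\le\min_{B_0}\phi$, and they equal $\phi$ outside $B_0$. By (8) their norms are at most $\|\phi\|_B+C\varepsilon$. Also $n\mu^2D/K\le C\varepsilon^2$. The resulting bound is $ch^s=cn^{-\theta_{\rm dense}}$.

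*The cluster and peak zones.* Take $h=n^{-1/(2\alpha_*+1)}$.

If $\kappa<1$, use the caps of Lemma 6 (i), $\mu=\varepsilon h^{\alpha_*}$ and $f_0=\phi$. Nonnegativity holds as above because $\alpha_*\ge m$.

If $\kappa=1$, then $m\ge2$. Use $K=\lfloor1/h\rfloor$ caps from Lemma 6 (ii), and
$$\mu=\varepsilon h^{\alpha_*}/L,\qquad f_0=(1-K\mu)\phi+\mu\sum_la_{B_l}.$$
By (8) the second term has Besov norm at most $C\varepsilon$. So its mass $K\mu$ is at most $C\varepsilon\le1/2$, and all the hypotheses are at least $\phi/2$.

In both cases $n\mu^2D/K\le C\varepsilon^2$. By (8), the hypotheses belong to $\mathcal F^{\rm cap}$ for each of the choices
$$(K',h')=(\lfloor h^{-\kappa}\rfloor,\ c_1h)\qquad\text{and}\qquad(K',h')=(1,\ c_1h^{\alpha_*/\alpha}),$$
since $\mu(K')^{1/r}(h')^{-\alpha}\le C\varepsilon$. Up to the factor $1/L$ when $\kappa=1$, the two resulting bounds are
$$c\,h^{s'+\kappa(1/r-1/p)}=c\,n^{-\theta_{\rm cluster}}\qquad\text{and}\qquad c\,h^{s'\alpha_*/\alpha}=c\,n^{-s'\lambda_\infty}.$$
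This proves (i).

### 5.3 Designs with $k$ waves

If $\kappa=0$, or if $S_k>L/\log L$, then $n^{-\theta_k}\le L^Cn^{-\theta_\infty}$ and (ii) follows from (i). We may therefore assume that $k\le S_k\le L/\log L$, and that $\kappa=1$ or $k=1$. By Section 5.2 it remains to prove the bound $L^{-C}n^{-s'\lambda_k}$. We hide one peak among decoys at each of $k-1$ resolutions.

*The resolutions.* Let $\bar n=nL^4$, $\bar\mu=\bar n^{-\alpha\lambda_k}$ and $\mu=\bar\mu/L^2$. Define
$$\nu_1=\bar n\bar\mu^2,\qquad K_i=(\bar\mu\nu_i^\alpha)^{-r},\qquad\nu_{i+1}=\nu_1\nu_i/K_i.$$
We claim that
$$\nu_k=\bar n^{\lambda_k},\qquad K_k=1.\tag{13}$$
This is immediate if $k=1$. If $\kappa=1$, put $y_i=\bar\mu\nu_i^{\alpha_*}$. Then $y_i^r=\nu_i/K_i$, so $y_{i+1}=y_1y_i^\tau$ and $y_i=y_1^{S_i}$. The definition of $\lambda_k$ gives
$$y_1=\bar n^{\alpha_*-\alpha(2\alpha_*+1)\lambda_k}=\bar n^{\lambda_k/(rS_k)}.$$
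Hence $y_k=\bar n^{\lambda_k/r}$, which is (13). It also follows that $\nu_i$ increases, that $1=K_k\le\dots\le K_1\le\nu_1$, and that
$$\nu_{i+1}/\nu_i\ge\nu_1/K_1=y_1^r\ge L^{\lambda_1}\ge2.$$
Finally, $\lambda_1\le\lambda_k\le\lambda_\infty$ gives $n^{1/(2\alpha_*+1)}\le\nu_1\le n$ for $n$ large.

*The hypotheses.* Take $K=1+\sum_{i<k}\lceil K_i\rceil\le2L\nu_1$ disjoint caps of radius $1/\nu_1$ in $B_0$, of which no $x$ cuts more than $L^2$. This is trivial if $k=1$ and follows from Lemma 6 (ii) otherwise. We call them hosts. Draw a random configuration $\Omega$ in three independent steps.

1. Label the hosts uniformly at random, so that one is *marked* and $\lceil K_i\rceil$ have *depth* $i$, for each $i<k$.
2. Independently in each host, draw nested caps $O_1\supset\dots\supset O_{k+1}$. The cap $O_1$ is the host. For $2\le i\le k$, $O_i$ has radius $1/\nu_i$, and its center is uniform in the cap concentric with $O_{i-1}$ of half its radius. The cap $O_{k+1}$ is concentric with $O_k$ and has radius $c_1/\nu_k$.
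3. Apply a uniformly distributed rotation to all the caps and to $\phi$.

For $1\le i\le k+1$, give the marked host depth $i$ and set
$$f^{(i)}=(1-K\mu)\phi+\mu\sum_{\text{hosts}}a_{O_{\rm depth}}.$$
By (8), the bumps of any one depth contribute at most $C\mu/\bar\mu=CL^{-2}$ to the Besov norm. The second term thus has norm, and hence mass, at most $C/L$. So $f^{(i)}\in\mathcal F^{\rm cap}$ and $f^{(i)}\ge\phi/2$. From now on $O_i$ refers to the marked host.

*The induction.* Let $Q_i$ be the joint law of $\Omega$ and of the data generated by $f^{(i)}$. Let $\mathcal G_i$ be the $\sigma$-field generated by $\Omega$, $U$ and the answers in the first $i$ waves. Let $t_i$ be the total variation distance between $Q_i$ and $Q_{i+1}$ on $\mathcal G_i$. Let $N_i$ be the number of regressors in the first $i$ waves which cut $O_i$. The regressors of wave $i$ are chosen before its answers are seen, so $N_i$ is $\mathcal G_{i-1}$-measurable.

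The difference $f^{(i+1)}-f^{(i)}=\mu(a_{O_{i+1}}-a_{O_i})$ has integral zero and is supported in $O_i$. We apply (11), which is invariant under rotations, conditionally on $\Omega$ and with $T=\bar\mu^{-2}$. This gives
$$t_i\le Q_i(N_i>T)+CL^{-2}.\tag{14}$$
The first wave is independent of the rotation. Hence $\mathbb E_{Q_1}N_1\le Cn/\nu_1=CTL^{-4}$ and $t_1\le CL^{-2}$.

For $i\ge2$, measurability gives
$$Q_i(N_i>T)\le Q_{i-1}(N_i>T)+t_{i-1}.$$
Under $Q_{i-1}$, condition on the rotation and on the depth and the bump of every host, without revealing which host is marked. This determines $f^{(i-1)}$, so the data are conditionally independent of the rest of $\Omega$. The marked host is conditionally uniform among the $\lceil K_{i-1}\rceil+1$ hosts of depth $i-1$. A given $x$ therefore cuts $O_{i-1}$ with probability at most $L^2/K_{i-1}$. Given $O_{i-1}$, the center of $O_i$ is still uniform, and $x$ cuts $O_i$ with probability at most $C\nu_{i-1}/\nu_i$. Thus
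$$\mathbb E_{Q_{i-1}}N_i\le\frac{CnL^2\nu_{i-1}}{K_{i-1}\nu_i}=\frac{CnL^2}{\nu_1}=CTL^{-2}.$$
With (14), this yields $t_i\le t_{i-1}+CL^{-2}$. Therefore $t_k\le CkL^{-2}\le1/2$.

The $\sigma$-field $\mathcal G_k$ contains all the data and $\Omega$. For every $\Omega$, (9) and (13) give
$$\|f^{(k+1)}-f^{(k)}\|_p\ge c\mu\nu_k^{m(1-1/p)}=cL^{-2}\bar n^{-s'\lambda_k}.$$
Any estimator thus errs by at least half of this amount with probability at least $1/4$ under $Q_k$ or under $Q_{k+1}$. This proves (ii).

### 5.4 The class $\mathcal F^{\rm ant}$

The dense bound follows from Section 5.2. For the sparse bound, take $h=n^{-1/(2\alpha+1)}$, $\mu=\varepsilon h^\alpha$ and the caps of Lemma 6 (i). Choose disjoint caps $B'_l,B''_l\subset B_l$ of radius $h/3$ and set
$$f_l=(1-2\mu)\phi_0+\mu a_{B'_l}+\mu a_{-B''_l},\qquad f_0=(1-2\mu)\phi_0+\frac{2\mu}{\sigma(\mathbb S^{d-1})}.$$
Since $\phi_0$ vanishes on $\pm B_0$, (8) shows that $f_l\in\mathcal F^{\rm ant}$ for $l\ge1$. The density $f_0$ only serves as a reference. Let $P_l$ be the law of the data under $f_l$.

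We have $R_{f_l}-R_{f_0}=\mu(R_{a_{B_l'}}-R_{a_{B_l''}})$, which vanishes unless $x$ cuts $B_l$. Because $\sum_lN_{B_l}\le CnhK$, there are two indices $l\ne l'$ whose counts have expectation at most $Cnh$ under $P_0$. By (12) and the triangle inequality, $\mathrm{TV}(P_l,P_{l'})\le1/4+C\varepsilon^2\le1/2$. On the other hand,
$$\|f_l-f_{l'}\|_p\ge c\mu h^{-m(1-1/p)}\ge cn^{-\theta_{\rm sparse}}.$$
The two-point bound proves (iii). □

## 6 Proof of Theorem 4

Replacing $k>L$ by $\lfloor L\rfloor$ changes $\theta_k$ by at most $C/L$, by Lemma 1, and so changes $n^{-\theta_k}$ by a bounded factor. We assume that $k\le L$, so that $N\ge cn/L^2$.

### 6.1 Proof of Lemma 3

(i) Let $\widetilde Z=Z+(h-1)\langle Z,\xi\rangle\xi$. Its density with respect to the law of $Z$ is $\varphi(t/h)/(h\varphi(t))$, where $t=\langle z,\xi\rangle$. The variable $G=\langle\widetilde Z,\xi\rangle/h$ is standard normal, and its correlation with $\langle\widetilde Z,b\rangle$ is $\rho=\rho_h(\langle\xi,b\rangle)$. For jointly Gaussian standard variables $G,G'$ with correlation $\rho$, the Mehler formula gives $\mathbb E[\mathrm{He}_\ell(G)\mid G']=\rho^\ell\mathrm{He}_\ell(G')$. Therefore
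$$\mathbb E\big[\operatorname{sign}\langle Z,b\rangle\,W_h(\langle Z,\xi\rangle)\big]=\omega_\ell^{-1}\,\mathbb E\big[\operatorname{sign}\langle\widetilde Z,b\rangle\,\mathrm{He}_\ell(G)\big]=\rho^\ell,$$
and we integrate against $f$. The same change of measure gives $\mathbb E|W_h(\langle Z,\xi\rangle)|=\mathbb E|\mathrm{He}_\ell(G)|/|\omega_\ell|$. The pointwise bound follows from $\varphi(t/h)/\varphi(t)\le e^{-3t^2/(8h^2)}$.

(ii) Since $\Phi_hf$ is odd, we may assume that $\langle v,\xi\rangle\ge0$. The support of $f$ is then at distance at least $\eta$ from $-\xi$. By (5), the contribution of $\{\langle\xi,b\rangle<0\}$ to $\Phi_hf(\xi)$, or to $\Phi_{h'}f(\xi)$, lies in $[-(h/\eta)^\ell,0]$. The remaining contribution is nonnegative and nondecreasing in $h$. Hence
$$-(h/\eta)^\ell\le\Phi_{h'}f(\xi)\le\Phi_hf(\xi)+(h/\eta)^\ell.$$

(iii) On odd functions, $\Phi_h$ has the kernel $2(\rho_h)_+^\ell$. By (5), this kernel has mass $\gamma_h\simeq h^m$, and its integral against $\operatorname{dist}(\xi,\cdot)$ is at most $Ch^{m+1}$. By the Bernstein inequality on great circles, $P$ is Lipschitz with constant $2^{j+1}\|P\|_\infty$. Thus
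$$\|\gamma_{h_j}^{-1}\Phi_{h_j}P-P\|_\infty\le Cc_0\|P\|_\infty\le\tfrac12\|P\|_\infty$$
for $c_0$ small. A convolution preserves the space of odd polynomials of degree at most $2^{j+1}$, and the claim follows. □

### 6.2 A concentration inequality

**Lemma 9** *For $C_0$ large enough, the following holds for each batch, conditionally on the previous waves, with probability at least $1-2^{-(m+2)J}$. For all $j\le J$ and $\xi\in\Gamma$ such that $w(z)\ge e^{-\langle z,\xi\rangle^2/(4h_j^2)}$ for every $z$,*
$$|\widehat u_j(\xi)-u_j(\xi)|\le(2^jV\delta)^{1/2}.$$

**Proof.** By Lemma 3 (i), (6) is an average of $N$ independent variables with mean $u_j(\xi)$. They are bounded by $C2^jV$ and have first absolute moment at most $C$, so their variance is at most $C2^jV$. The Bernstein inequality and a union bound give an error at most $C(\sqrt t+t)$, with $t=2^jVL/N$. After projection the error is also at most $2$, so it is at most $C\sqrt t$. □

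Let $\mathcal A$ be the event that these bounds hold for all the batches. By (2) and (7), we always have $\|\widehat f-f\|_p\le C2^{Jm}$. The complement of $\mathcal A$ thus contributes at most $CL^22^{-2J}\le1/n$ to the risk. We work on $\mathcal A$ from now on.

### 6.3 Hyperplanes which meet the heavy set

**Lemma 10** *Assume that $\kappa>0$ and $\|f\|_B\le M$. There exists $C_2\ge1$ such that, for $j\le J$, $\mu>0$ and every nonempty finite set $A\subset\{|u_j|>\mu\}$,*
$$\mathbb E\max_{\xi\in A}e^{-\langle Z,\xi\rangle^2/(4h_j^2)}\le\big(C_2L^22^{-j\alpha_*}/\mu\big)^{r/\kappa}.$$

**Proof.** Write $f=\sum_{i=0}^jf_i$, with $f_i=(\Pi_i-\Pi_{i-1})f$ for $i<j$, $f_j=f-\Pi_{j-1}f$ and $\Pi_{-1}=0$. Then $\|f_i\|_r\le C2^{-is}$. Denote also by $\Lambda_i$ the operator with kernel $\Lambda_i$. There exist $F_i\ge0$ with
$$|\Phi_{h_j}f_i|\le\Lambda_iF_i,\qquad\|F_i\|_r\le C2^{-jm-is}.$$
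Indeed, for $i<j$ we have $\Phi_{h_j}f_i=\Pi_{i+1}\Phi_{h_j}f_i$, and $\Phi_{h_j}$ has norm at most $C2^{-jm}$ on $\mathrm L^r$. So we can take $F_i=C|\Phi_{h_j}f_i|$. For $i=j$, (5) allows us to take $F_j(b)=C2^{-jm}(|f_j(b)|+|f_j(-b)|)$.

It follows that $A$ is covered by the sets $\{\Lambda_iF_i>\mu/(j+1)\}$, $i\le j$. Let $\xi_1,\dots,\xi_{D_i}$ be a maximal $2^{-i}$-separated subset of the $i$-th set. We have $\int\Lambda_i(\xi,b)d\sigma(b)\le C$ and $\sum_l\Lambda_i(\xi_l,b)\le C2^{im}$. The Jensen inequality then gives $\sum_l(\Lambda_iF_i(\xi_l))^r\le C2^{im}\|F_i\|_r^r$, so that
$$D_i\le2^{i(m-sr)}\big(CL2^{-jm}/\mu\big)^r.$$
We deduce that
$$2^{-i}D_i\le\big(CL2^{-j\alpha_*}/\mu\big)^{r/\kappa}.\tag{15}$$
If $\kappa=1$, this follows from $2^{i(m-sr-1)}\le2^{j(m-sr-1)}$. If $\kappa<1$, then $\kappa=m-sr$ and $\alpha_*=m$, and (15) follows from $D_i\le D_i^{1/\kappa}$, which holds because $D_i$ is an integer.

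The set $A$ is thus covered by $D_i$ caps of radius $2^{-i}\ge h_j$, for $i=0,\dots,j$. Consider one of them, with center $\zeta$. If $|\langle Z,\zeta\rangle|>2^{1-i}|Z|$, then $|\langle Z,\xi\rangle|\ge|\langle Z,\zeta\rangle|/2$ throughout the cap. Its contribution to the expectation is therefore at most
$$\mathbb P\big(|\langle Z,\zeta\rangle|\le2^{1-i}|Z|\big)+\mathbb E\,e^{-\langle Z,\zeta\rangle^2/(16h_j^2)}\le C2^{-i}.$$
We sum (15) over $i\le j\le CL$ and use $r/\kappa\ge1$. □

### 6.4 Scalewise analysis

Set $\nu_{\rm c}=n^{1/(2\alpha_*+1)}$, $\omega=\alpha_*/((2\alpha_*+1)S_k-1)$ and
$$\bar\epsilon(\nu)=\begin{cases}(\nu/n)^{1/2}&\text{if }\nu\le\nu_{\rm c},\\[2pt] \nu_{\rm c}^{-\alpha_*}(\nu/\nu_{\rm c})^\omega&\text{if }\nu\ge\nu_{\rm c}.\end{cases}$$

**Lemma 11** *On $\mathcal A$, for $n$ large and all $j\le J$,*
$$\|\widetilde u_j-u_j\|_\infty\le5\epsilon_j\qquad\text{and}\qquad\epsilon_j\le CL^3\,\bar\epsilon(2^j).$$

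**Proof.** On $\Gamma$, the first wave estimate has error at most $2\wedge(2^j\delta)^{1/2}$. Consider now $\widehat u_j^{\,\mu}(\xi)$, and let $i$ be the first index with $j\le j_i$. If $\xi\in A_i$, the error is at most $\mu$ by Lemma 9. Otherwise $\xi$ was removed after some wave $i'<i$, so $|u_{j_{i'}}(\xi)|\le3\mu$ with $j_{i'}<j$. We have
$$h_{j_{i'}}\le h_{j_1}\le C\delta/\mu^2\le CL^3n^{-1/(2m+1)}.$$
As $\ell>2m+1$, Lemma 3 (ii) gives $|u_j(\xi)|\le3\mu+1/n\le4\mu$. This case does not occur when $k=1$, so the support restriction is not needed then.

Since $|\rho_h'|\le h^{-2}$, the extension from $\Gamma$ adds an error at most $C2^{-J}\le n^{-1/2}\le\epsilon_j$. This proves the first inequality.

The second follows from $\epsilon_j\le(2^j\delta)^{1/2}$ if $2^j\le\nu_{\rm c}$. The same argument applies if $\kappa=0$, because then $\omega=1/2$. Assume now that $\kappa>0$ and $2^j>\nu_{\rm c}$.

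Take $\mu\in\mathcal M$ of the form $\mu=tL^3\nu_{\rm c}^{-\alpha_*}$ with $t\ge1$, and suppose that $j_k(\mu)<J$. Put $y_0=1$ and $y_i=\mu2^{j_i\alpha_*}/(C_2L^2)$. On $\mathcal A$ we have $A_{i+1}\subset\{|u_{j_i}|>\mu\}$. Lemma 10 gives $V_{i+1}\le y_i^{-r/\kappa}$, and this also holds for $i=0$. By maximality, $2^{j_{i+1}}\ge\mu^2/(2\delta V_{i+1})$. Hence
$$y_{i+1}\ge Gy_i^\tau,\qquad\text{where}\quad G=\frac{\mu^{2\alpha_*+1}}{C_2L^2(2\delta)^{\alpha_*}}\ge L\,t^{2\alpha_*+1}$$
for $n$ large. Therefore $y_k\ge G^{S_k}\ge L\,t^{(2\alpha_*+1)S_k}$, which implies
$$2^{j_k(\mu)}\ge\nu_{\rm c}\,t^{1/\omega}.$$
So every $\mu\in\mathcal M$ with $\mu\ge L^3\bar\epsilon(2^j)$ satisfies $j_k(\mu)\ge j$.

Because $\alpha_*\le m$, we have $\bar\epsilon(2^j)\ge n^{-m/(2m+1)}$. Either $L^3\bar\epsilon(2^j)>1\ge\epsilon_j$, or $\mathcal M$ contains such a $\mu$ with $\mu\le2L^3\bar\epsilon(2^j)$. □

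### 6.5 Summation over the levels

By (7) and Lemma 11, $|\widehat\beta_{j,\xi}-\beta_{j,\xi}|\le5C_1\epsilon_j$. A coefficient which is kept has $|\beta_{j,\xi}|>5C_1\epsilon_j$, and one which is discarded has $|\beta_{j,\xi}|\le15C_1\epsilon_j$. In both cases the error after thresholding is at most $C(|\beta_{j,\xi}|\wedge\epsilon_j)$.

Let $e_j$ be the $\mathrm L^p$-norm of the error at level $j$ in the expansion of $f^-$, and let $\nu=2^j$. Since $f=2(f^-)_+$, we have $\|\widehat f-f\|_p\le2\sum_je_j$. By (2), $e_j\le C\nu^{-s'}$ for all $j$, including $j>J$. For $j\le J$, we use $|\Xi_j|\le C\nu^m$ and the inequality $\|\gamma\|_{\ell^p}\le\|\gamma\|_{\ell^r}^{r/p}\|\gamma\|_{\ell^\infty}^{1-r/p}$ to get
$$e_j\le CL^3\min\{\nu^m\bar\epsilon(\nu),\ F(\nu)\},\qquad F(\nu)=\nu^{m(1-1/p)-\alpha r/p}\,\bar\epsilon(\nu)^{1-r/p}.$$

Set $\nu_{\rm d}=n^{1/(2s+2m+1)}$ and $\nu_{\rm p}=n^{\lambda_k}$. Since $\alpha\le\alpha_*\le s+m$ and $\lambda_1\le\lambda_k\le1/(2s)$, we have $\nu_{\rm d}\le\nu_{\rm c}\le\nu_{\rm p}\le2^J$. The definitions give $\lambda_k=(\alpha_*+\omega)/((\alpha+\omega)(2\alpha_*+1))$, and therefore
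$$\bar\epsilon(\nu_{\rm d})=\nu_{\rm d}^{-(s+m)},\qquad\bar\epsilon(\nu_{\rm c})=\nu_{\rm c}^{-\alpha_*},\qquad\bar\epsilon(\nu_{\rm p})=\nu_{\rm p}^{-\alpha}.$$
It follows that
$$F(\nu_{\rm d})=n^{-\theta_{\rm dense}},\qquad F(\nu_{\rm c})=n^{-\theta_{\rm cluster}},\qquad F(\nu_{\rm p})=n^{-s'\lambda_k}.$$

The levels with $\nu\le\nu_{\rm d}$ contribute at most $CL^3\nu_{\rm d}^m\bar\epsilon(\nu_{\rm d})=CL^3n^{-\theta_{\rm dense}}$. On each of $[\nu_{\rm d},\nu_{\rm c}]$ and $[\nu_{\rm c},\nu_{\rm p}]$, $F$ is a power function, so it is largest at an endpoint. These intervals contain at most $CL$ levels, which contribute at most $CL^4n^{-\theta_k}$. The levels with $\nu>\nu_{\rm p}$ contribute at most $C\nu_{\rm p}^{-s'}=Cn^{-s'\lambda_k}$. Adding the three contributions proves the theorem. □
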